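\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lh}{\lvert\log h\rvert}
\newcommand{\leps}{\lvert\log\varepsilon\rvert}
\DeclareMathOperator{\dom}{dom}

\title{Sticky CIR sampler in several dimensions:\\ a two-term expansion of the stationary bias}
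\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unadjusted Langevin algorithm (ULA) for sticky Cox--Ingersoll--Ross (CIR) coordinates and Gaussian coordinates coupled by a potential, a system whose target is a spike-and-slab posterior. For one coordinate, a bounded gradient and CIR parameter $\delta\in(1,2)$, Shardlow identified a stationary bias of order $h\lh$ up to an $O(h)$ error, and left the multivariate case open. We prove the total-variation expansion $\pi_h=\pi+h\lh\,\nu_1+h\,\nu_2+O(h^{1+\kappa})$, with $\kappa>0$ and formulas for both coefficients. It holds in every dimension, for every $\delta\in(0,2)$, and for potentials of polynomial growth, with superlinear gradients tamed. The second term is new in one dimension too. The leading term is generally not the sum over faces of the one-dimensional transfers of mass: it has a non-local part, which vanishes exactly when the normal drift is constant on each face. A correction to the Euler step removes the logarithm without further gradient evaluations.
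\end{abstract}

\section{Introduction}

This paper determines the stationary bias of an unadjusted sampler for the following system. Fix integers $1\le d\le n$, parameters $\lambda,\mu>0$ and $\delta\in(0,2)$, and a potential $G$ on $E=[0,\infty)^d\times\R^{n-d}$. With independent Brownian motions $W^i$, the dynamics are
\begin{equation}\label{eq:sde}
\begin{aligned}
dX^i_t&=\Bigl[\frac{\delta-1}{X^i_t}-\lambda X^i_t-\partial_iG(X_t)\Bigr]dt+\sqrt2\,dW^i_t, && i\le d,\ \text{while } X^i_t>0,\\
dX^i_t&=\bigl[-\lambda X^i_t-\partial_iG(X_t)\bigr]dt+\sqrt2\,dW^i_t, && i>d.
\end{aligned}
\end{equation}
The first $d$ coordinates are \emph{sticky} at zero with parameter $\mu$, as specified by the generator in Sections~\ref{sec:background} and~\ref{sec:potential}. We call the others \emph{free}. The distribution to be sampled is
\begin{equation}\label{eq:target}
\pi(dx)\propto e^{-G(x)-\lambda|x|^2/2}\prod_{i\le d}\Bigl(\frac1\mu\,\delta_0(dx_i)+x_i^{\delta-1}dx_i\Bigr)\prod_{i>d}dx_i .
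\end{equation}
It gives positive mass to each face $F_i=\{x_i=0\}$, $i\le d$, and to every intersection of faces. We take the inverse temperature $\beta$ to be $1$. The substitution $x=\sqrt\beta\,u$ reduces the general case to this one, with potential $\beta G(x/\sqrt\beta)$ and stickiness parameter $\beta^{1-\delta/2}\mu$.

\subsection{Motivation}

The Hadamard--Langevin method of \citet{Cheltsov} writes a sparse unknown as a coordinatewise product $u\odot v$. \citet{Shardlow} proposed giving $u$ sticky CIR dynamics, so that samples contain exact zeros. The posterior is then \eqref{eq:target} with $n=2d$, $x=(u,v)$ and $G(x)=\Phi(u\odot v)$, where $\Phi$ is the negative log-likelihood.

Shardlow treats the case $n=d=1$. His ULA makes an Euler step of length $h$ for the drift $-G'$ and then runs the potential-free process exactly for an exponential time of mean $h$. For $\delta\in(1,2)$ and $G'\in C^2_{\mathrm b}$, his Theorem~6.9 states that its stationary law satisfies
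\begin{equation}\label{eq:shardlow}
\pi_h=\pi+K_\star\,h\lh\,(\delta_0-\pi)+O(h),\qquad K_\star=\tfrac12(\delta-1)\,G'(0)^2\,\pi(\{0\}),
\end{equation}
in total variation. He names the multivariate case as the main open direction. There he expects a sum of contributions from the faces, each built from $K_\star$, with the tangential coupling acting only as a classical interior effect.

Theorem~\ref{thm:main} improves \eqref{eq:shardlow} in three ways.
\begin{enumerate}
\item It holds for all $n$ and $d$, and so covers the Hadamard posterior. The expected face weights do appear, but the tangential coupling also contributes at order $h\lh$. As a result, even the law conditioned on having no zero coordinate is generally biased at that order, which never happens in one dimension (Proposition~\ref{prop:structure}).
\item It identifies the term of order $h$, with remainder $O(h^{1+\kappa})$. This justifies extrapolation beyond first order for all bounded observables, including the probability that a coordinate is zero (Corollary~\ref{cor:remove}).
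\item It covers the whole range $\delta\in(0,2)$ in which the boundary is regular, and it allows unbounded gradients. Quadratic potentials are covered with no change to the algorithm.
\end{enumerate}
The theorem also applies to a corrected Euler step for which the logarithmic term is absent.

Other recent work on time stepping for sticky diffusions concerns finite-time weak errors. First-order schemes are given by \citet{Sharma}, \citet{Jiang} and \citet{Nguyen}. The last two papers prove convergence in one dimension, without the singular drift, and assume a smooth backward solution, which excludes the indicator of the boundary. For $\delta=1$, diffusions on the orthant with a product reference measure as in \eqref{eq:target} are constructed by \citet{Fattler}. We know of no expansion of the stationary bias for a sticky system beyond \eqref{eq:shardlow}.

Several ingredients are borrowed. Expansions of the bias go back to \citet{TalayTubaro}, and the use of Poisson equations for this purpose is developed by \citet{MST}. The idea of cancelling the resolvent exactly, so that the logarithm comes from the Euler step acting on a cusp $x^{2-\delta}$, is Shardlow's. Coupling bounds that are uniform in the step size are known for Euler-type chains \citep{DeBortoli,Durmus}, and taming is due to \citet{HJK}. The one-dimensional argument rests on an explicit Poisson solution, which is not available here. We use instead a coupling with a Lyapunov function of product form, and an expansion of the Euler step in mixed differences whose sizes match the spectral bounds of the product resolvent. No pointwise estimate of derivatives at the corners is needed.

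\subsection{Outline of the paper}

Section~\ref{sec:background} recalls the one-dimensional processes and records the properties of their product. Section~\ref{sec:potential} adds the potential. Section~\ref{sec:ula} defines the sampler, states its stability and consistency, and gives the expansion and its consequences. Appendix~\ref{app} contains the longer proofs.

\section{Background}\label{sec:background}

\subsection{Speed measure, generator, and resolvent}

For $i\le d$, put $E_i=[0,\infty)$, $p_i(y)=y^{\delta-1}e^{-\lambda y^2/2}$ and $m_i=\mu^{-1}\delta_0+p_i\,dy$. For $i>d$, put $E_i=\R$, $p_i(y)=e^{-\lambda y^2/2}$ and $m_i=p_i\,dy$. The diffusion with scale density $1/p_i$ and speed measure $m_i$ is the sticky CIR process in the first case and the Ornstein--Uhlenbeck process in the second. We use the following classical facts \citep{ItoMcKean,Borodin}. The generator is
\begin{equation}\label{eq:gen}
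\cL_if=p_i^{-1}(p_if')'\ \text{ in the interior of }E_i,\qquad \cL_if(0)=\mu\,(p_if')(0^+)\ \text{ if } i\le d .
\end{equation}
Let $D_if=f'$ in the interior, and $D_if(0)=0$ if $i\le d$. The domain of $D_i$ consists of the $f\in L^2(m_i)$ that are locally absolutely continuous on $E_i$ and have $D_if\in L^2(m_i)$. Then $A_i:=-\cL_i=D_i^*D_i$ is self-adjoint and non-negative on $L^2(m_i)$.

Let $R_h^{i}$ be the transition kernel at an independent exponential time of mean $h$. It has a continuous Green's function with respect to $m_i$; \citet[Theorem~4.5 and Algorithm~1]{Shardlow} shows how to sample it using Kummer functions. For $f\in L^2(m_i)$, the function $R^i_hf$ is the continuous version of $(I+hA_i)^{-1}f$, and its value at any point is a bounded functional of $f$. Integration by parts against the Green's function also gives
\begin{equation}\label{eq:dynkin}
R_h^i(\varphi-h\cL_i\varphi)=\varphi
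\end{equation}
whenever $\varphi$ has compact support and both $\varphi$ and $p_i\varphi'$ are absolutely continuous on $E_i$.

\subsection{Product process (no potential)}

Let $m=\bigotimes_i m_i$ and $R_h=\bigotimes_iR_h^i$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(m)$, and a subscript $-i$ means that coordinate $i$ is omitted. The operators $A_i$ act on different variables, so they have a joint spectral calculus. Put $A=\sum_iA_i$, $D=(D_1,\dots,D_n)$ and $D_S=\prod_{i\in S}D_i$ for $S\subseteq\{1,\dots,n\}$. Then $\|D_Sf\|=\|\prod_{i\in S}A_i^{1/2}f\|$. Define
\begin{equation}\label{eq:Ah}
\cA_h=h^{-1}(R_h^{-1}-I)=\sum_{S\ne\emptyset}h^{|S|-1}\prod_{i\in S}A_i .
\end{equation}

\begin{lemma}[spectral bounds and mixed differences]\label{lem:product}
As functions on the joint spectrum,
\begin{gather}
0\le \cA_h-A\le (hA)^{1/2}\cA_h,\label{eq:spec1}\\
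h^{|S|/2-1}\prod_{i\in S}A_i^{1/2}\prod_{j\notin S}(I+hA_j)\le\cA_h\qquad(|S|\ge2).\label{eq:spec2}
\end{gather}
If $f=R_hg$ with $g\in L^2(m)$, then for all $x,x'\in E$,
\begin{equation}\label{eq:box}
f(x')-f(x)=\sum_{S\ne\emptyset}\int_{x_S}^{x'_S}D_Sf(y_S,x_{S^c})\,dy_S ,
\end{equation}
where each $y_i$, $i\in S$, runs over the oriented interval from $x_i$ to $x_i'$.
\end{lemma}

\begin{proof}
We have $A\le\cA_h\le Ae^{hA}$ and $1-e^{-hA}\le(hA)^{1/2}$, which gives \eqref{eq:spec1}. For \eqref{eq:spec2}, fix $i\in S$ and note that
\[
h^{|S|/2-1}\prod_{j\in S}A_j^{1/2}\le A_i+h^{|S|-2}\prod_{j\in S\setminus\{i\}}A_j .
\]
Multiplying the right side by $\prod_{j\notin S}(I+hA_j)$ produces distinct terms of \eqref{eq:Ah}. If $g$ is a product function, then so is $f$, and \eqref{eq:box} is the expansion of $\prod_i\bigl(f_i(x_i)+\int_{x_i}^{x_i'}f_i'\bigr)$. Each term of \eqref{eq:box} is a bounded functional of $g\in L^2(m)$, so the identity extends by density.
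\end{proof}

\section{Extension to a coupling potential}\label{sec:potential}

The following assumption is in force from now on.

\begin{assumption}\label{ass:G}
The potential $G\in C^3(E)$ and its derivatives up to order three grow at most polynomially, and $x\cdot\nabla G(x)\ge-C(1+|x|)$ for some $C$.
\end{assumption}

The inequality holds if $\nabla G$ is bounded or if $G$ is convex. It also holds for $G(u,v)=\Phi(u\odot v)$ with $\Phi$ convex and bounded below, since then $x\cdot\nabla G\ge2(\Phi(u\odot v)-\Phi(0))$.

Write $b=\nabla G$, $V(x)=1+|x|^2$ and $w=d\pi/dm\propto e^{-G}$. Integration along rays gives $G\ge-C(1+|x|)$. Hence $w$ and its derivatives up to order three are bounded by $Ce^{C|x|}$, a function in $L^2(m)$. The generator of \eqref{eq:sde} is
\[
\cL=\sum_i(\cL_i-b_iD_i)=-A-b\cdot D ,
\]
which we consider on
\[
\cD=\{f\in\dom A:\ \|f\|_\cD<\infty\},\qquad \|f\|_\cD=\|f/V\|_\infty+\|Af\| .
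\]
We use only this operator, and never the coupled diffusion itself. The next lemma, proved in Appendix~\ref{app:reg}, separates the cusp at each face from a square-integrable remainder.

\begin{lemma}[regularity]\label{lem:reg}
Let $f\in\cD$. For every $c\ge0$,
\begin{equation}\label{eq:grad}
\|e^{c|x|}Df\|^2\le C_c\,\|f/V\|_\infty\,\|f\|_\cD .
\end{equation}
For $i\le d$, put $\gamma_i(x_{-i})=\mu^{-1}\cL_if|_{F_i}$. Define $P_i$ and $H_i$ to be zero on $F_i$, and for $x_i>0$ by
\begin{equation}\label{eq:cusp}
\partial_if=\gamma_i\,x_i^{1-\delta}+x_iP_i,\qquad \partial_i^2f=(1-\delta)\gamma_i\,x_i^{-\delta}+H_i .
\end{equation}
For $i>d$, put $\gamma_i=P_i=0$ and $H_i=\partial_i^2f$. Then $\cL_if$, $\gamma_i$, $P_i$, $H_i$ and $D_iD_jf$ \textup($j\neq i$\textup) all have $L^2(m)$ norm at most $C\|f\|_\cD$.
\end{lemma}

Since $A_i=D_i^*D_i$ and $\partial_iw=-b_iw$, we have
\begin{equation}\label{eq:green}
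\pi\bigl(v\,(\cL_i-b_iD_i)f\bigr)=-\pi(D_iv\,D_if)\qquad\text{for } f\in\cD,\ vw\in\dom D_i .
\end{equation}
By \eqref{eq:grad}, every $v\in\cD$ is allowed here. In particular, $\pi(\cL f)=0$ and $\pi(f\cL f)=-\pi(|Df|^2)$, so the kernel of $\cL$ in $\cD$ consists of the constants.

\section{Unadjusted Langevin sampler in several dimensions}\label{sec:ula}

\paragraph{The clamp and the ULA kernel.}
Near a face, the Euler step must be modified to stay in $E$. The order-$h$ bias depends on how this is done, so we keep the choice as a parameter.

\begin{definition}[clamp]\label{def:clamp}
A \emph{clamp with correction $\tau\in\R$} is a Borel map $\theta\colon[0,\infty)\times\R\to[0,\infty)$ such that, for some $L\ge1$,
\begin{gather*}
\theta(0,a)=0,\qquad|\theta(z,a)-z|\le L(1+|a|),\qquad|\theta(z,a)-\theta(z,a')|\le L|a-a'|,\\
\theta(z,a)=z-a+\tau a^2/z\qquad\text{for } z\ge L(1+|a|).
\end{gather*}
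\end{definition}

The ordinary Euler step has $\tau=0$. Examples, written for $z>0$, are the hard clamp $(z-a)^+$, the reflection $|z-a|$, and the cutoff clamp $\chi(z)(z-a)^+$ for which \eqref{eq:shardlow} is stated (we take the positive part to remain in the state space). An example with arbitrary $\tau$ is
\begin{equation}\label{eq:corrected}
\theta(z,a)=\Bigl(z-a+\frac{\tau a^2}{\max\{z,|a|\}}\Bigr)^+,\qquad z>0 .
\end{equation}

Define the tamed gradient $b^h=b/\max\{1,\,h^{1/4}|b|/(1+|x|)\}$. If $b$ grows at most linearly, then $b^h=b$ everywhere for small $h$. The Euler map and the ULA kernel are
\begin{equation}\label{eq:kernel}
\phi_h(x)_i=\begin{cases}h\,\theta\bigl(x_i/h,\,b^h_i(x)\bigr),&i\le d,\\ x_i-h\,b_i^h(x),&i>d,\end{cases}
\qquad\qquad K_hf=(R_hf)\circ\phi_h .
\end{equation}
A step therefore consists of one gradient evaluation and $n$ independent one-dimensional draws. For $n=d=1$, $\tau=0$ and bounded $b$, this is Shardlow's sampler.

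Throughout, $h\le h_0$. The constants $C$ and $h_0$ depend only on $n,d,\lambda,\mu,\delta,G$ and $\theta$. The letter $\kappa$ denotes a positive exponent that depends only on $\delta$ and may decrease from one occurrence to the next. We use $\|\nu\|_\TV=\sup_{|\eta|\le1}|\nu(\eta)|$.

\paragraph{Stability and consistency.}
The first ingredient is proved in Appendix~\ref{app:stab}.

\begin{lemma}[stability]\label{lem:stab}
The kernel $K_h$ has a unique stationary distribution $\pi_h$, and
\[
h\sum_{l\ge0}\|K_h^l(x,\cdot)-\pi_h\|_\TV\le CV(x),\qquad x\in E .
\]
\end{lemma}

The second ingredient describes the truncation error by two functionals. Define the face weights
\begin{equation}\label{eq:q}
q_i=c_\star\,(\partial_iG)^2\,\one_{F_i}\quad(i\le d),\qquad c_\star=\tfrac12(\delta-1)-\tau ,
\end{equation}
and the functions
\begin{equation}\label{eq:k}
k(z,a)=a+z^{\delta-1}\,\frac{\theta(z,a)^{2-\delta}-z^{2-\delta}}{2-\delta},\qquad
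k_0(z,a)=k(z,a)+\frac{c_\star a^2}{z}\one_{\{z>1\}} .
\end{equation}
Put $\Theta(a)=\int_0^\infty k_0(z,a)\,dz$. For $f\in\cD$ and $0<\eps<1/2$, let
\begin{align}
J_\eps(f)&=\frac12\sum_{i\le n}\pi\bigl(\one_{\{|x_i|>\eps\}}\,b_i^2\,\partial_i^2f\bigr)+\tau\sum_{i\le d}\pi\bigl(\one_{\{x_i>\eps\}}\,b_i^2\,x_i^{-1}\partial_if\bigr),\notag\\
\ell_1(f)&=-\sum_{i\le d}\pi(q_i\,\cL_if),\qquad\qquad J(f)=\lim_{\eps\downarrow0}\bigl[J_\eps(f)-\leps\,\ell_1(f)\bigr],\label{eq:l1}\\
\ell_2(f)&=J(f)+\sum_{i\le d}\pi\bigl(\one_{F_i}\,\Theta(b_i)\,\cL_if\bigr)+\sum_{i<j}\pi\bigl(\partial_i\partial_jG\;D_iD_jf\bigr).\label{eq:l2}
\end{align}
Lemma~\ref{lem:functionals} shows that $\Theta$ and $J$ are well defined, and that $\ell_1$ and $\ell_2$ are bounded on $\cD$. Both vanish on constants. The next lemma is proved in Appendix~\ref{app:cons}.

\begin{lemma}[consistency]\label{lem:cons}
Let $f=R_hg$, where $g$ is measurable and $g/V$ is bounded. Put
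\[
\|f\|_h=\sup_E|f|/V+\|\cA_hf\|,\qquad T_hf=h^{-1}(f\circ\phi_h-f)+b\cdot Df .
\]
Then
\begin{gather}
\|T_hf\|\le Ch^\kappa\|f\|_h,\label{eq:cons1}\\
\pi(T_hf)-\pi\bigl((\cA_h-A)f\bigr)=h\lh\,\ell_1(f)+h\,\ell_2(f)+O\bigl(h^{1+\kappa}\|f\|_h\bigr).\label{eq:cons2}
\end{gather}
\end{lemma}

The two lemmas meet in the Poisson equation of the chain.

\begin{proposition}[a priori bound]\label{prop:apriori}
For measurable $\eta$ with $|\eta|\le1$, let $g_h=h\sum_{l\ge0}(K_h^l\eta-\pi_h(\eta))$ and $f_h=R_hg_h$. Then $\|f_h\|_\cD\le\|f_h\|_h\le C$ and
\begin{equation}\label{eq:apriori}
\pi_h(\eta)-\pi(\eta)=h\lh\,\ell_1(f_h)+h\,\ell_2(f_h)+O(h^{1+\kappa}).
\end{equation}
In particular, $\|\pi_h-\pi\|_\TV\le Ch\lh$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:stab}, $|g_h|\le CV$ and $g_h-K_hg_h=h(\eta-\pi_h(\eta))$. Lemma~\ref{lem:moment} then gives $|f_h|\le CV$. As $g_h=f_h+h\cA_hf_h$ and $K_hg_h=f_h\circ\phi_h$, we obtain
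\begin{equation}\label{eq:discrete}
\cA_hf_h+b\cdot Df_h=\eta-\pi_h(\eta)+T_hf_h\qquad\text{in }L^2(m).
\end{equation}
The number $\|f_h\|_h$ is finite, and it dominates $\|f_h\|_\cD$ by \eqref{eq:spec1}. From \eqref{eq:discrete}, \eqref{eq:grad} and \eqref{eq:cons1},
\[
\|f_h\|_h\le C+C\|f_h\|_h^{1/2}+Ch^\kappa\|f_h\|_h ,
\]
so $\|f_h\|_h\le C$ for small $h$. Integrate \eqref{eq:discrete} against $\pi$ and use $\pi(\cL f_h)=0$. This gives $\pi_h(\eta)-\pi(\eta)=\pi(T_hf_h)-\pi((\cA_h-A)f_h)$, and \eqref{eq:cons2} applies.
\end{proof}

\subsection{Sharp bias expansion}

\begin{theorem}[two-term expansion of the bias]\label{thm:main}
Let $1\le d\le n$ and $\delta\in(0,2)$. Let $G$ satisfy Assumption~\ref{ass:G}, and let $\theta$ be any clamp. For every bounded measurable $\eta$, with $\hat\eta=\eta-\pi(\eta)$, the equation $\cL g=-\hat\eta$ has a solution $g\in\cD$, unique up to a constant. The formulas $\nu_1(\eta)=\ell_1(g)$ and $\nu_2(\eta)=\ell_2(g)$ define finite signed measures, and there is $\kappa=\kappa(\delta)>0$ such that
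\begin{equation}\label{eq:main}
\bigl\|\pi_h-\pi-h\lh\,\nu_1-h\,\nu_2\bigr\|_\TV\le Ch^{1+\kappa},\qquad h\le h_0 .
\end{equation}
With $q_i$ as in \eqref{eq:q}, the leading coefficient is
\begin{equation}\label{eq:nu1}
\nu_1(\eta)=\sum_{i\le d}\pi(q_i\,\hat\eta)-\sum_{i\le d}\sum_{j\ne i}\pi\bigl(D_jq_i\;D_jg\bigr).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, replaces $f_h$ in \eqref{eq:apriori} by its limit. The theorem gives two ways to reduce the bias.

\begin{corollary}[removing the leading terms]\label{cor:remove}
For every clamp, $\|4\pi_h-4\pi_{2h}+\pi_{4h}-\pi\|_\TV\le Ch^{1+\kappa}$ when $4h\le h_0$. For the clamp \eqref{eq:corrected} with $\tau=(\delta-1)/2$, we have $\|\pi_h-\pi\|_\TV\le Ch$ and $\|2\pi_h-\pi_{2h}-\pi\|_\TV\le Ch^{1+\kappa}$.
\end{corollary}

\begin{proof}
The weights $4,-4,1$ at step sizes $h,2h,4h$ sum to one and annihilate both $h$ and $h\log h$. If $\tau=(\delta-1)/2$, then $c_\star=0$ and so $\nu_1=0$.
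\end{proof}

\begin{remark}[one dimension]
Let $n=d=1$ and $\tau=0$. The double sum in \eqref{eq:nu1} is empty, so $\nu_1=K_\star(\delta_0-\pi)$ and \eqref{eq:shardlow} follows. The logarithmic term vanishes at $\delta=1$ and changes sign there. The second coefficient is also explicit: $\nu_2(\eta)=\pi(\tilde q\,\hat\eta)$, where $\tilde q(0)=-\Theta(b(0))$ and, for $x>0$,
\[
\tilde q(x)=-\frac{b(x)^2}2-c_\star b(0)^2\log x-c_\star\int_0^x\frac{b(y)^2-b(0)^2}{y}\,dy+\frac12\int_0^x\bigl(\lambda y+b(y)\bigr)b(y)^2\,dy .
\]
Indeed, with $\rho=wp_1$ we have $\rho g'=\int_x^\infty\hat\eta\rho$ and $\rho g''=-\hat\eta\rho-\rho'g'$. Fubini's theorem gives $J_\eps(g)=-\frac12\int_\eps^\infty\hat\eta\rho\,\bigl[b^2+\int_\eps^xb^2\rho'/\rho\bigr]dx$. Now subtract $\leps\,\ell_1(g)$ and let $\eps\downarrow0$.
\end{remark}

\subsection{Structure of the leading error}

The first sum in \eqref{eq:nu1} is the face-by-face version of \eqref{eq:shardlow}: it adds the mass $q_i\pi$ on $F_i$ and compensates in proportion to $\pi$. The second sum involves the Poisson solution and is non-local. We now determine when it can be dropped. Let $E^\circ=E\setminus\bigcup_iF_i$.

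\begin{proposition}[sharpness and non-locality]\label{prop:structure}
Let $\tau=0$ and $\delta\ne1$. Then $\|\pi_h-\pi\|_\TV\asymp h\lh$, unless $\partial_iG=0$ on $F_i$ for every $i\le d$, in which case it is $O(h)$. Moreover, the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] $\partial_iG$ is constant on $F_i$ for every $i\le d$;
\item[\textup{(b)}] $\nu_1(\eta)=\sum_i\pi(q_i\hat\eta)$ for all bounded $\eta$;
\item[\textup{(c)}] on $E^\circ$, the measure $\nu_1$ is a multiple of $\pi$.
\end{enumerate}
The distance $\|\pi_h(\cdot\mid E^\circ)-\pi(\cdot\mid E^\circ)\|_\TV$ is $O(h)$ when these hold, and has exact order $h\lh$ otherwise.
\end{proposition}

\begin{proof}
Fix $i\le d$, and let $F_i^\circ$ be the set of points of $F_i$ that lie on no other face. Take $\varphi\in C_c^\infty(F_i^\circ)$, and a smooth compactly supported $\chi$ on $[0,\infty)$ that equals $1$ near zero. Put
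\[
f_0(x)=\varphi(x_{-i})\chi(x_i),\qquad f_1(x)=f_0(x)\int_0^{x_i}y^{1-\delta}e^{G(y,x_{-i})-G(0,x_{-i})}\,dy .
\]
For small $x_i>0$, we have $(\cL_i-b_iD_i)f_1=-\lambda x_i\partial_if_1$ and $\partial_if_1=O(x_i^{1-\delta})$, which is square integrable. Hence $f_0,f_1\in\cD$, and $\cL f_0,\cL f_1$ are bounded and vanish on the other faces. On $F_i$, we have $\cL_if_0=0$ and $\cL f_1=\cL_if_1=\mu\varphi$. The Poisson solution for $\eta=\cL f$ is $-f$, so \eqref{eq:l1} gives
\begin{equation}\label{eq:tests}
\nu_1(\cL f_0)=0,\qquad\nu_1(\cL f_1)=\mu\,\pi(q_i\varphi).
\end{equation}
Thus $\nu_1=0$ if and only if every $q_i$ vanishes. With \eqref{eq:main}, this proves the first claim.

By \eqref{eq:nu1}, (a) implies (b), and (b) clearly implies (c). Assume (c), so that $\nu=\nu_1-c\pi$ is carried by the faces for some $c$. Since $\pi(\cL f)=0$, the identities \eqref{eq:tests} hold for $\nu$ as well. The second shows that $\nu=q_i\pi$ on $F_i^\circ$, and the first then reads $\pi(q_i\cL f_0)=0$. On $F_i^\circ$ we have $\cL f_0=\rho^{-1}\operatorname{div}(\rho\nabla\varphi)$, where $\rho=w\prod_{j\ne i}p_j$ and the derivatives are taken along the face. As $\varphi$ is arbitrary and $q_i\in C^2(F_i)$,
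\[
\rho^{-1}\operatorname{div}(\rho\nabla q_i)=0\qquad\text{on }F_i^\circ .
\]
Near a point of $F_i\cap F_j$ that lies on no third face, every term of this equation is bounded, except possibly $(\delta-1)x_j^{-1}\partial_jq_i$. Since $\delta\ne1$, it follows that $\partial_jq_i=0$ at such points, and by continuity on all of $F_i\cap F_j$. We may therefore multiply the equation by $\rho q_i$ and integrate by parts without boundary terms. This gives $\int\rho|\nabla q_i|^2=0$. So $(\partial_iG)^2$ is constant on the connected set $F_i$, and (a) follows.

Finally, by \eqref{eq:main}, the difference of the conditional laws is
\[
\frac{h\lh}{\pi(E^\circ)}\Bigl[\nu_1|_{E^\circ}-\nu_1(E^\circ)\,\pi(\cdot\mid E^\circ)\Bigr]+O(h),
\]
and the bracket vanishes exactly when (c) holds.
\end{proof}

\begin{remark}[examples]
For a quadratic $G$ on the orthant, (a) holds only if the Hessian is diagonal. For the Hadamard posterior, the normal derivative on $F_i$ is $v_i\,\partial_i\Phi(u\odot v)$. This vanishes at $v_i=0$, so it is constant only if it is identically zero. In that model, the non-local part is therefore present whenever there is a logarithmic term at all.
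\end{remark}

\section{Conclusion}

The stationary bias of the sticky ULA has a two-term expansion in total variation in every dimension. Formula \eqref{eq:l1} suggests a simple reading of the first term: the sampler behaves as though the parameter $\mu$ on the face $F_i$ were multiplied by $1-h\lh\,q_i$. When this factor varies along a face, the distribution away from the faces changes shape too. Adding $\frac12(\delta-1)h^2(\partial_iG)^2/x_i$ to the Euler step, clamped as in \eqref{eq:corrected}, removes both effects.

We have not optimised the exponent $\kappa$, and our constants depend on the dimension. The true order of the remainder, and bounds for a fixed number of coordinates that are uniform in $n$, remain open.

\appendix
\section{Technical lemmas and proofs for the bias expansion}\label{app}

Write $\xi(x)=\phi_h(x)-x$. By Definition~\ref{def:clamp}, $\xi_i=0$ on $F_i$, and for every $i$,
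\begin{equation}\label{eq:xi}
|\xi_i|\le Lh(1+|b_i^h|),\qquad|x_i|\,|\xi_i+hb_i^h|\le Ch^2(1+|b^h_i|)^2 .
\end{equation}
For the second bound with $i\le d$, treat separately the cases where $x_i$ is below or above $Lh(1+|b_i^h|)$. We often use the Cauchy--Schwarz inequality together with the strip bound
\begin{equation}\label{eq:strip}
\bigl\|e^{c|x|}\one_{\{0<|x_i|<2\eps\}}\bigr\|\le C_c\,\eps^{\min(\delta,1)/2},\qquad 0<\eps<1 .
\end{equation}

\subsection{Moment bound}

\begin{lemma}\label{lem:moment}
We have $V\circ\phi_h\le CV$, $R_hV\le CV$ and $K_hV\le(1-\lambda h)V+C_0h$ for a constant $C_0$.
\end{lemma}

\begin{proof}
The tamed gradient satisfies $x\cdot b^h\ge-C(1+|x|)$ and $|b^h|\le h^{-1/4}(1+|x|)$. By \eqref{eq:xi},
\[
V\circ\phi_h\le V-2h\,x\cdot b^h+Ch^2(1+|b^h|)^2\le(1+\lambda h/2)V+Ch
\]
for small $h$. In each coordinate, $y^2\in\dom A_i$ and $\cL_iy^2\le4-2\lambda y^2$. Applying $R_h^i$ to $y^2-h\cL_iy^2$ gives $R_h^iy^2\le(y^2+4h)/(1+2\lambda h)$. Hence $R_hV\le V/(1+2\lambda h)+Ch$. Composing the two bounds gives the last claim.
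\end{proof}

\subsection{Regularity}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\omega=e^{2c\min(|x|,r)}$. Testing $Af$ against $\omega f$ gives
\[
\int\omega|Df|^2dm\le\|Af\|\,\|\omega f\|+2c\int\omega|f||Df|\,dm .
\]
By Young's inequality, the left side is at most $2\|Af\|\|\omega f\|+4c^2\int\omega f^2dm$. Letting $r\to\infty$ gives \eqref{eq:grad}.

The spectral calculus gives $\|\cL_if\|\le\|Af\|$ and $\|D_iD_jf\|\le\|Af\|$ for $j\ne i$. As $m_i$ has an atom at zero for $i\le d$, we also get $\|\gamma_i\|\le C\|Af\|$. By \eqref{eq:grad}, the function $Y=\cL_if+\lambda x_iD_if$ satisfies $\|Y\|\le C\|f\|_\cD$. For $i>d$, we have $H_i=Y$. For $i\le d$ and almost every $x_{-i}$, \eqref{eq:gen} gives $\partial_i(x_i^{\delta-1}\partial_if)=x_i^{\delta-1}Y$, and $x_i^{\delta-1}\partial_if\to\gamma_i$ as $x_i\downarrow0$. Thus, for $x_i>0$,
\[
P_i=x_i^{-\delta}\int_0^{x_i}y^{\delta-1}Y(y,x_{-i})\,dy,\qquad H_i=Y-(\delta-1)P_i .
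\]
Hardy's inequality in the variable $x_i^\delta$ gives $\|\one_{\{x_i\le1\}}P_i\|\le C\|Y\|$. For $x_i>1$, we have $|P_i|\le|\partial_if|+|\gamma_i|$.
\end{proof}

\begin{lemma}[the functionals]\label{lem:functionals}
The function $\Theta$ is finite and grows at most polynomially. The limit $J$ exists, and $J,\ell_1,\ell_2$ are bounded linear functionals on $\cD$. If $\|f\|_\cD\le1$ and $0<\eps<1/2$, then
\begin{gather}
J_\eps(f)=\leps\,\ell_1(f)+J(f)+O(\eps^\kappa),\label{eq:Jrate}\\
|\ell_1(f)|+|\ell_2(f)|\le C\leps\,\bigl(\eps^\kappa+\eps^{-1}\pi(|Df|^2)^{1/2}\bigr).\label{eq:interp}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The clamp integral.} Put $z_a=2L(1+|a|)$. For $z\ge z_a$ we have $|\theta-z|\le z/2$, and Taylor's theorem gives
\[
k(z,a)=a+(\theta-z)+\frac{1-\delta}{2z}(\theta-z)^2+O(z_a^3z^{-2})=-\frac{c_\star a^2}{z}+O(z_a^3z^{-2}).
\]
For $z\le z_a$ we have $\theta\le2z_a$, so $|k|\le|a|+Cz^{\delta-1}z_a^{2-\delta}$. Therefore
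\begin{equation}\label{eq:k0}
|k_0(z,a)|\le C(1+|a|)^4\bigl[(1+z^{\delta-1})\one_{\{z\le1\}}+z^{-2}\one_{\{z>1\}}\bigr],
\end{equation}
which proves the claim about $\Theta$.

\emph{The finite part.} For $i\le d$, let $w_i=we^{-\lambda x_i^2/2}$ and
\[
I_{i,\eps}(x_{-i})=\int_\eps^\infty(b_i^2w_i)(y,x_{-i})\,\frac{dy}y .
\]
Inserting \eqref{eq:cusp} into $J_\eps$ and using \eqref{eq:strip}, we find
\begin{equation}\label{eq:Jsplit}
J_\eps(f)=\sum_i\pi\bigl(b_i^2(\tfrac12H_i+\tau P_i)\bigr)-c_\star\sum_{i\le d}\int\gamma_i\,I_{i,\eps}\,dm_{-i}+O(\eps^\kappa).
\end{equation}
The function $b_i^2w_i$ and its derivative in $x_i$ are bounded by $Ce^{C|x_{-i}|-\lambda x_i^2/4}$. Hence
\[
I_{i,\eps}=\leps\,(b_i^2w)|_{F_i}+I_i+O(\eps e^{C|x_{-i}|}),
\]
where $I_i$ does not depend on $\eps$ and $|I_i|\le Ce^{C|x_{-i}|}$. Since $c_\star\int\gamma_i\,(b_i^2w)|_{F_i}\,dm_{-i}=\pi(q_i\cL_if)$, this proves \eqref{eq:Jrate}. Boundedness of the three functionals follows from Lemma~\ref{lem:reg}.

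\emph{Interpolation.} Put $\vartheta=\pi(|Df|^2)^{1/2}$. Fix $i$ and let $\chi=\min\{1,(2-|x_i|/\eps)^+\}$. If $i\le d$ and $a=a(x_{-i})$ grows at most polynomially, then \eqref{eq:strip} and \eqref{eq:green} give
\[
\pi(\one_{F_i}a\,\cL_if)=\pi(\chi a\,\cL_if)+O(\eps^\kappa)=\pi\bigl((\chi b_i-\partial_i\chi)\,a\,D_if\bigr)+O(\eps^\kappa)=O(\eps^\kappa+\vartheta/\eps).
\]
This bounds $\ell_1$ and the face terms of $\ell_2$.

Now let $i$ and $j$ be arbitrary, and let $a\in C^1(E)$ be such that $a$ and $\nabla a$ grow at most polynomially. Where $|x_i|>\eps$, we have $|p_i'/p_i|\le C(\eps^{-1}+|x_i|)$. Integration by parts in $x_i$ therefore gives
\[
\pi\bigl((1-\chi)\,a\,\partial_iD_jf\bigr)=O(\vartheta/\eps).
\]
For $j\ne i$, the remaining part $\pi(\chi a\,D_iD_jf)$ is $O(\eps^\kappa)$ by \eqref{eq:strip}. For $j=i$, the identity $\partial_i^2f=\cL_if-(p_i'/p_i)\partial_if$ shows that $\pi(\one_{\{|x_i|>\eps\}}\chi a\,\partial_i^2f)=O(\eps^\kappa+\vartheta/\eps)$. The terms of $J_\eps$ containing $\tau$ are $O(\vartheta/\eps)$ directly. So $J_\eps(f)$ and the last sum in \eqref{eq:l2} are $O(\eps^\kappa+\vartheta/\eps)$, and \eqref{eq:Jrate} gives \eqref{eq:interp}.
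\end{proof}

\subsection{Consistency}\label{app:cons}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Normalise so that $\|f\|_h=1$; then $\|f\|_\cD\le1$. We write $\lesssim$ for an inequality up to a factor $C\lh^C$. Such factors are absorbed at the end by decreasing $\kappa$.

\emph{Step 1: localisation.} Let $Q=\{x\in E:|x|_\infty\le\lh\}$. Since $\one_{Q^c}\le h^3e^{3|x|}$ and $|f\circ\phi_h|\le CV$, \eqref{eq:grad} gives $\|\one_{Q^c}T_hf\|\le Ch^2$. It remains to work on $Q$. There $b^h=b$ and $|\xi_i|\le r_h$ for a number $r_h\lesssim h$. Let $\Delta_Sf(x)$ be the term of \eqref{eq:box} indexed by $S$, with $x'=\phi_h(x)$. It vanishes on $F_i$ for each sticky $i\in S$. We have
\begin{equation}\label{eq:Tsplit}
T_hf=\sum_iT^if+h^{-1}\sum_{|S|\ge2}\Delta_Sf,\qquad T^if=h^{-1}\Delta_{\{i\}}f+b_iD_if .
\end{equation}
For $i\le d$, $T^if$ vanishes on $F_i$. On $Q\setminus F_i$, subtract $\gamma_ix_i^{2-\delta}/(2-\delta)$ from $f$ and apply Taylor's formula to the difference. This gives
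\begin{equation}\label{eq:Ti}
T^if=\gamma_i\,x_i^{1-\delta}k(x_i/h,b_i)+\frac{\xi_i^2}h\int_0^1(1-t)H_i(x+t\xi_ie_i)\,dt+\Bigl(\frac{\xi_i}h+b_i\Bigr)x_iP_i .
\end{equation}
The formula is valid even when $x_i+\xi_i=0$, because $1/p_i$, and hence $H_i$, is integrable in $x_i$ near zero. For $i>d$, it holds on $Q$ with only the middle term.

\emph{Step 2: bounds in $L^2$.} For $y$ in the interior of $E_i$ with $|y|\le\lh$, put
\[
M_iY(y)=\int_{E_i\cap[y-r_h,\,y+r_h]}|Y(z)|\,dz ,
\]
and put $M_iY(y)=0$ for other $y$. Because $|\delta-1|<1$ and $r_h\lh\le1$, every interval $I\subset E_i\cap[-2\lh,2\lh]$ of length at most $4r_h$ satisfies $\int_Ip_i\int_Ip_i^{-1}\le Cr_h^2$. The Cauchy--Schwarz inequality and Fubini's theorem then give $\|M_iY\|\le Cr_h\|Y\|$. On $Q$ we have $|\Delta_Sf|\le(\prod_{i\in S}M_i)D_Sf$. So, by \eqref{eq:spec2},
\begin{equation}\label{eq:DeltaS}
h^{-1}\|\one_Q\Delta_Sf\|\lesssim h^{|S|-1}\|D_Sf\|\le h^{|S|/2},\qquad|S|\ge2 .
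\end{equation}
The middle term of \eqref{eq:Ti} is at most $h^{-1}r_hM_iH_i$ in modulus, and the last is $\lesssim h|P_i|$ by \eqref{eq:xi}. Both have norm $\lesssim h$ on $Q$.

For the first term, \eqref{eq:k0} gives $|k(z,a)|\le C(1+|a|)^4\bar k(z)$, where $\bar k(z)=1+z^{\delta-1}$ for $z\le1$ and $\bar k(z)=1/z$ for $z>1$. As $0<\delta<2$,
\begin{equation}\label{eq:kbar}
\int_0^\infty\bigl(y^{1-\delta}\,\bar k(y/h)\bigr)^2y^{\delta-1}dy=Ch^{2-\delta}.
\end{equation}
The first term therefore has norm $\lesssim h^{1-\delta/2}$ on $Q$. This proves \eqref{eq:cons1}.

\emph{Step 3: the regular terms.} By \eqref{eq:DeltaS}, the sets with $|S|\ge3$ contribute $O(h^{1+\kappa})$ to $\pi(T_hf)$. Let $S=\{i,j\}$, where we allow $i=j$, and put
\[
\Omega_S=\{x\in Q:\ x_l\ge\sqrt h\ \text{ for all sticky } l\in S\}.
\]
Consider the last two terms of \eqref{eq:Ti} if $i=j$, and $h^{-1}\Delta_Sf$ if $i\ne j$. They have norm $\lesssim h$ on $Q$ and vanish on the faces indexed by $S$. By \eqref{eq:strip}, their $\pi$-integrals over $Q\setminus\Omega_S$ are $O(h^{1+\kappa})$.

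On $\Omega_S$ and for $l\in S$, we have $\xi_l=-hb_l+\tau h^2b_l^2/x_l$, with the last term omitted if $l>d$. Hence $|\xi_l+hb_l|\lesssim h^{3/2}$ and $|\nabla\xi_l|\lesssim h$. For $t\in[0,1]^S$, put $x^t=x+\sum_{l\in S}t_l\xi_le_l$. We claim that, uniformly in $t$,
\begin{equation}\label{eq:shift}
\int_{\Omega_S}\xi_i\xi_j\,Y(x^t)\,\pi(dx)=h^2\,\pi(b_ib_jY)+O(h^{2+\kappa}\|Y\|)
\end{equation}
for every $Y\in L^2(m)$ that vanishes on the faces indexed by $S$.

To see this, fix $x_{S^c}$. The section of $\Omega_S$ is a box, on which $x_S\mapsto x^t_S$ differs from the identity by a map with Lipschitz constant $\lesssim h$. It is therefore injective, and its Jacobian differs from $1$ by $\lesssim h$. By the contraction principle, its image contains every point of the box at distance at least $r_h$ from the boundary. The ratio of the values of $w\prod_{l\in S}p_l$ at $x$ and $x^t$ differs from $1$ by $\lesssim h^{1/2}$. After the change of variables $y=x^t$, the left side of \eqref{eq:shift} is thus the $\pi$-integral over the image of $h^2(b_ib_j+\epsilon_h)Y$, with $|\epsilon_h|\lesssim h^{1/2}$. The part of $\{Y\ne0\}$ outside the image lies in $\{|y|_\infty>\lh-1\}$ or in one of the strips $\{0<y_l<2\sqrt h\}$. Its contribution to $\pi(b_ib_jY)$ is $O(h^\kappa\|Y\|)$. This proves \eqref{eq:shift}.

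Apply \eqref{eq:shift} with $Y=H_i$ to the middle term of \eqref{eq:Ti}. For $i\ne j$, apply it with $Y=D_Sf$ to $\Delta_Sf(x)=\xi_i\xi_j\int_{[0,1]^2}D_Sf(x^t)\,dt$. The last term of \eqref{eq:Ti} equals $\tau hb_i^2P_i$ on $\Omega_{\{i\}}$. Altogether, the terms other than the first in \eqref{eq:Ti} contribute
\begin{equation}\label{eq:regular}
h\sum_i\pi\bigl(b_i^2(\tfrac12H_i+\tau P_i)\bigr)+h\sum_{i<j}\pi(b_ib_j\,D_iD_jf)+O(h^{1+\kappa})
\end{equation}
to $\pi(T_hf)$.

\emph{Step 4: the cusp term.} Let $i\le d$. By \eqref{eq:kbar} and the Cauchy--Schwarz inequality, extending the integral of the first term of \eqref{eq:Ti} from $Q\setminus F_i$ to $E\setminus F_i$ changes it by $O(h^2)$. Suppress $x_{-i}$ in the arguments of $b_i$ and $w_i$. By \eqref{eq:k}, the extended integral equals
\[
h\int\gamma_i\Bigl[-c_\star I_{i,h}+\int_0^\infty k_0\bigl(z,b_i(hz)\bigr)\,w_i(hz)\,dz\Bigr]dm_{-i}.
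\]
We replace $hz$ by $0$ in the inner integral. Put $\sigma=\min(1,2-\delta)$. The Lipschitz condition on $\theta$ gives
\[
|k_0(z,a)-k_0(z,a')|\le C(1+z^{\delta-1})(1+|a|+|a'|)^2|a-a'|^\sigma .
\]
Let $Z=h^{-\sigma/4}$. Up to a factor $Ce^{C|x_{-i}|}$, the error from $z\le Z$ is at most $Z^2(hZ)^\sigma\le h^{\sigma/4}$, and by \eqref{eq:k0} the error from $z>Z$ is at most $1/Z=h^{\sigma/4}$. The cusp term therefore contributes
\[
-hc_\star\int\gamma_i\,I_{i,h}\,dm_{-i}+h\,\pi\bigl(\one_{F_i}\Theta(b_i)\,\cL_if\bigr)+O(h^{1+\kappa}).
\]
Add these contributions to \eqref{eq:regular}, and use \eqref{eq:Jsplit} with $\eps=h$:
\begin{equation}\label{eq:piT}
\pi(T_hf)=hJ_h(f)+h\sum_{i\le d}\pi\bigl(\one_{F_i}\Theta(b_i)\,\cL_if\bigr)+h\sum_{i<j}\pi(b_ib_j\,D_iD_jf)+O(h^{1+\kappa}).
\end{equation}

\emph{Step 5: the product resolvent.} Grouping the sets with $|S|\ge3$ in \eqref{eq:Ah} by their three smallest elements gives
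\[
\cA_h-A=h\sum_{i<j}A_iA_j+h^2\sum_{|S|=3}\ \prod_{i\in S}A_i\prod_{l>\max S}(I+hA_l).
\]
Apply this to $f$ and pair with $w$. Each term of the second sum becomes
\[
h^2\Bigl\langle D_Sw,\ D_S\prod_{l>\max S}(I+hA_l)f\Bigr\rangle=O(h^{3/2}),
\]
by \eqref{eq:spec2} and $D_Sw\in L^2(m)$. Since $\partial_i\partial_jw=(b_ib_j-\partial_i\partial_jG)w$, we obtain
\[
\pi\bigl((\cA_h-A)f\bigr)=h\sum_{i<j}\pi\bigl((b_ib_j-\partial_i\partial_jG)\,D_iD_jf\bigr)+O(h^{3/2}).
\]
Subtracting this from \eqref{eq:piT} and using \eqref{eq:Jrate} gives \eqref{eq:cons2}.
\end{proof}

\subsection{Ergodicity}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
\emph{Step 1: the coupling.} Given $(x,x')$, apply $\phi_h$ to both points. Then, independently for each $i$, run two copies of the $i$th diffusion for a common exponential time of mean $h$. The copies move independently until they meet, and together afterwards. Write $\bar R^i$ for this kernel on $E_i^2$, and $\bar K$ for the resulting coupling of $K_h$ with itself. The diagonal is absorbing for $\bar K$.

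Let $\bar V(x,x')=V(x)+V(x')$. By Lemma~\ref{lem:moment}, we can fix $r$ so that
\begin{equation}\label{eq:Vbar}
\bar K\bar V\le\bar V-h+(2C_0+1)h\,\one_{\mathcal C},\qquad\mathcal C=\{|x|_\infty\le r/2,\ |x'|_\infty\le r/2\}.
\end{equation}
Fix $B$ such that $|\xi_i|\le Bh$ whenever $|x|_\infty\le r$. For a function $\varphi$ on $E_i^2$, let $\underline\varphi(y,y')$ be its infimum over all pairs obtained by moving each entry by at most $Bh$, where a sticky entry at zero is not moved.

\emph{Step 2: a function for each coordinate.} Let $\Lambda$ be large, and let $h$ be small depending on $\Lambda$. We construct a continuous $\varphi_i\ge0$ on $E_i^2$, independent of $h$ and positive exactly where $|y|,|y'|<r$. It satisfies $\bar R^i(\varphi_i-h\bar\cL_i\varphi_i)=\varphi_i$, where $\bar\cL_i$ is the generator of the coupled pair, and $\bar\cL_i\varphi_i=0$ where $\varphi_i=0$. Where $\varphi_i>0$, there is a function $t\ge0$ such that
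\begin{equation}\label{eq:onecoord}
\bar\cL_i\varphi_i\ge\bigl(\Lambda\one_{\{y\ne y'\}}+ct^2-o(\Lambda)\bigr)\varphi_i,\qquad
\underline\varphi_i\ge\bigl(1-h(Ct+o(\Lambda))\bigr)\varphi_i .
\end{equation}
Here $c,C>0$ do not depend on $\Lambda$. Each $o(\Lambda)$ is a non-negative constant, independent of $h$, whose ratio to $\Lambda$ tends to zero as $\Lambda\to\infty$.

\emph{Sticky coordinates.} Let $U(y)=\mathbb E_ye^{-\Lambda T_0}$, where $T_0$ is the hitting time of zero. This function is decreasing, with $U(0)=1$ and $(p_iU')'=\Lambda p_iU$. Since $U$ is bounded and $1/p_i$ is not integrable at infinity,
\[
-p_i(y)U'(y)=\Lambda\int_y^\infty Up_i .
\]
For $y>0$, $U(y)\to0$ as $\Lambda\to\infty$. Dominated convergence thus gives $-(p_iU')(0^+)=o(\Lambda)$.

Put $\zeta=(U-U(r))^+$ and $\varphi_i(y,y')=\zeta(y\vee y')^2$. The coupling preserves order, so the larger entry is a copy of the diffusion. Thus $\bar\cL_i\varphi_i=(\cL_i\zeta^2)(y\vee y')$, and the resolvent identity is \eqref{eq:dynkin}. Let $t=|\zeta'|/\zeta$ on $(0,r)$ and $t(0)=0$. On $(0,r)$,
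\[
\cL_i\zeta^2=2\Lambda U\zeta+2(\zeta')^2\ge(2\Lambda+2t^2)\zeta^2 .
\]
At zero, $\cL_i\zeta^2(0)=2\mu\zeta(0)(p_iU')(0^+)=-o(\Lambda)$, and $\zeta(0)\ge1/2$. This gives the first inequality in \eqref{eq:onecoord}.

For the second, we claim that $|U'(z)|\le2(|\zeta'(y)|+\zeta(y))$ for $0<y<r$ and $y\le z\le y+Bh$. If $\delta\ge1$, this holds because $p_i|U'|$ is decreasing and $p_i(y)\le2p_i(z)$. If $\delta<1$, it holds for small $h$ because $U'$ is uniformly continuous on $[0,r+1]$ and $|\zeta'|+\zeta$ is bounded away from zero on $(0,r)$. Consequently $\zeta(y+Bh)^2\ge(1-4Bh(1+t))\zeta(y)^2$. At the pair $(0,0)$, we have $\underline\varphi_i=\varphi_i$.

\emph{Free coordinates.} Put $\omega(y)=((r^2-y^2)^+)^3$ and $s(y)=1/(r^2-y^2)$, and define
\[
\varphi_i(y,y')=e^{-\sqrt\Lambda\,|y-y'|}\,\omega(y)\,\omega(y'),\qquad t=s(y)+s(y').
\]
Off the diagonal, $\bar\cL_i$ is the sum of the two generators. On the diagonal, $\bar\cL_i\varphi_i=\cL_i(\omega^2)$. The function $\varphi_i$ is $C^2$ on each closed half-plane bounded by the diagonal, so It\^o's formula before and after the meeting time gives the resolvent identity. On $(-r,r)$,
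\[
\cL_i\omega/\omega\ge\omega''/\omega=24r^2s^2-30s\ge cs^2-C .
\]
Off the diagonal, the exponential factor contributes $2\Lambda+\lambda\sqrt\Lambda|y-y'|$ to $\bar\cL_i\varphi_i/\varphi_i$. The cross term is
\[
-2\sqrt\Lambda\,\operatorname{sgn}(y-y')\Bigl[\frac{\omega'}{\omega}(y)-\frac{\omega'}{\omega}(y')\Bigr],
\]
which is non-negative because $\log\omega$ is concave. On the diagonal, $\cL_i(\omega^2)\ge2\omega\cL_i\omega$. This gives the first inequality in \eqref{eq:onecoord}. A move of size at most $Bh$ multiplies $\omega(y)$ by at least $(1-Chs(y))^+$, and the two moves multiply the exponential by at least $1-2Bh\sqrt\Lambda$. This gives the second.

\emph{Step 3: the product.} Put $\alpha=\Lambda/(2n)-\Lambda\one_{\{y\ne y'\}}$ and $\psi_i=e^{h\alpha}\underline\varphi_i$. For small $h$, we have $1+h\alpha\le e^{h\alpha}\le2$. So \eqref{eq:onecoord} gives
\[
\psi_i-(\varphi_i-h\bar\cL_i\varphi_i)\ge h\Bigl(\frac\Lambda{2n}+ct^2-2Ct-o(\Lambda)\Bigr)\varphi_i\ge0
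\]
once $\Lambda\ge2$ is fixed large enough. Hence $\bar R^i\psi_i\ge\varphi_i$.

Let $\Psi(x,x')=\prod_i\psi_i(x_i,x_i')$. If $x\ne x'$ and $\Psi(x,x')>0$, then both points lie in the box of radius $r$, and at least one pair of coordinates differs. Therefore
\[
\bar K\Psi(x,x')\ge\prod_i\varphi_i\bigl(\phi_h(x)_i,\phi_h(x')_i\bigr)\ge\prod_i\underline\varphi_i(x_i,x_i')\ge e^{h\Lambda/2}\,\Psi(x,x').
\]
Thus $\bar K\Psi\ge(1+h)\Psi$ everywhere off the diagonal. Uniformly for small $h$, we also have $\Psi\le C_1$ everywhere and $\Psi\ge c_1>0$ on $\mathcal C$.

\emph{Step 4: the meeting time.} By \eqref{eq:Vbar}, the non-negative function
\[
W=\bar V+c_1^{-1}(2C_0+1)(C_1-\Psi)
\]
satisfies $\bar KW\le W-h$ off the diagonal. The expected number of steps until the two chains meet is therefore at most $W/h$. The coupling inequality gives
\begin{equation}\label{eq:pairs}
h\sum_{l\ge0}\|K_h^l(x,\cdot)-K_h^l(x',\cdot)\|_\TV\le C\bigl(V(x)+V(x')\bigr).
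\end{equation}
Integrating in $x'$ against $K_h(x,\cdot)$ shows that $K_h^l(x,\cdot)$ is Cauchy in total variation. By \eqref{eq:pairs}, its limit $\pi_h$ does not depend on $x$, so it is the unique stationary distribution. Lemma~\ref{lem:moment} and Fatou's lemma give $\pi_h(V)\le C_0/\lambda$. Integrating \eqref{eq:pairs} against $\pi_h(dx')$ completes the proof.
\end{proof}

\subsection{Proof of the two-term expansion (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
Let $|\eta|\le1$, and let $f_h$ be as in Proposition~\ref{prop:apriori}. By that proposition and \eqref{eq:cons1}, equation \eqref{eq:discrete} can be written as
\begin{equation}\label{eq:approx}
-\cL f_h=\hat\eta-(\cA_h-A)f_h+Y_h,\qquad\|Y_h\|\le Ch^\kappa .
\end{equation}
By \eqref{eq:spec1} and $\|\cA_hf_h\|\le C$,
\begin{equation}\label{eq:weak}
|\langle(\cA_h-A)f_h,v\rangle|\le Ch^{1/2}\|Dv\|,\qquad v\in\dom A^{1/2}.
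\end{equation}

\emph{Step 1: the continuous Poisson solution.} The family $f_h$ is bounded in the graph norm of $A$, so it converges weakly in $\dom A$ along some sequence $h\to0$. The limit $g$ satisfies $\|g\|_\cD\le C$. Test \eqref{eq:approx} against $v\in C^1_c(E)$, a dense subset of $L^2(m)$, and use \eqref{eq:weak}. This gives $\cL g=-\hat\eta$. Uniqueness up to a constant was noted after \eqref{eq:green}.

\emph{Step 2: rate of convergence.} For any $h\le h_0$, put $e=f_h-g$, so that $\|e\|_\cD\le C$. By \eqref{eq:grad}, $\|we\|+\|D(we)\|\le C$. Hence \eqref{eq:green}, \eqref{eq:approx} and \eqref{eq:weak} give
\[
\pi(|De|^2)=\langle-\cL e,\,we\rangle=\langle Y_h-(\cA_h-A)f_h,\,we\rangle\le Ch^{\kappa_1}
\]
for some $\kappa_1=\kappa_1(\delta)>0$. Applying \eqref{eq:interp} with $\eps=h^{\kappa_1/4}$ gives $|\ell_1(e)|+|\ell_2(e)|\le Ch^\kappa$. Thus \eqref{eq:apriori} becomes
\[
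\pi_h(\eta)-\pi(\eta)=h\lh\,\ell_1(g)+h\,\ell_2(g)+O(h^{1+\kappa}),
\]
uniformly over $|\eta|\le1$. It follows that $\nu_1$ is the total-variation limit of $(\pi_h-\pi)/(h\lh)$, and that $\nu_2$ is the limit of $(\pi_h-\pi-h\lh\,\nu_1)/h$. Both are therefore finite signed measures, and \eqref{eq:main} holds.

\emph{Step 3: the leading coefficient.} The face $F_i$ has positive $m$-measure, and $D_ig=0$ there. So the Poisson equation gives
\[
-\cL_ig=\hat\eta+\sum_{j\ne i}(\cL_j-b_jD_j)g\qquad\text{almost everywhere on }F_i .
\]
Multiply by $q_i$ and integrate against $\pi$. For $j\ne i$, we have $q_iw\in\dom D_j$, so \eqref{eq:green} applies with $v=q_i$. Summing over $i\le d$ gives \eqref{eq:nu1}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borodin and Salminen(2002)]{Borodin}
A.~N. Borodin and P.~Salminen (2002). \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.

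\bibitem[Cheltsov et~al.(2024)]{Cheltsov}
I.~Cheltsov, F.~Cornalba, C.~Poon and T.~Shardlow (2024). Hadamard--Langevin dynamics for sampling the $\ell_1$-prior. arXiv:2411.11403.

\bibitem[De~Bortoli and Durmus(2019)]{DeBortoli}
V.~De~Bortoli and A.~Durmus (2019). Convergence of diffusions and their discretizations: from continuous to discrete processes and back. arXiv:1904.09808.

\bibitem[Durmus et~al.(2021)]{Durmus}
A.~Durmus, A.~Eberle, A.~Enfroy, A.~Guillin and P.~Monmarch\'e (2021). Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771.

\bibitem[Fattler et~al.(2014)]{Fattler}
T.~Fattler, M.~Grothaus and R.~Vo{\ss}hall (2014). Construction and analysis of a sticky reflected distorted Brownian motion. arXiv:1409.7171.

\bibitem[Hutzenthaler et~al.(2012)]{HJK}
M.~Hutzenthaler, A.~Jentzen and P.~E. Kloeden (2012). Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients. \emph{Ann. Appl. Probab.} 22, 1611--1641.

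\bibitem[It\^o and McKean(1965)]{ItoMcKean}
K.~It\^o and H.~P. McKean (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.

\bibitem[Jiang and Holmes-Cerfon(2026)]{Jiang}
C.~Jiang and M.~Holmes-Cerfon (2026). A modified Euler--Maruyama method to simulate a one-dimensional sticky diffusion. arXiv:2606.27259.

\bibitem[Mattingly et~al.(2010)]{MST}
J.~C. Mattingly, A.~M. Stuart and M.~V. Tretyakov (2010). Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.} 48, 552--577.

\bibitem[Nguyen and Thiffeault(2026)]{Nguyen}
H.~Nguyen and J.-L. Thiffeault (2026). A sticky step: an Euler--Maruyama-type method for sticky Brownian motion. arXiv:2612.28963.

\bibitem[Shardlow(2026)]{Shardlow}
T.~Shardlow (2026). Sticky CIR process with potential: invariant measure and exact sampling. arXiv:2605.13648.

\bibitem[Sharma(2025)]{Sharma}
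A.~Sharma (2025). Weak approximation of stochastic differential equations with sticky boundary conditions. arXiv:2508.06487.

\bibitem[Talay and Tubaro(1990)]{TalayTubaro}
D.~Talay and L.~Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 483--509.

\end{thebibliography}
\end{document}
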